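# Uphill Steps of the Non-Quasi-Newton Method with Non-Monotone Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract** The non-quasi-Newton family adds function values to the Broyden update through a parameter $t$. We ask how many of its steps can increase the objective under a non-monotone Wolfe search with accumulated decrease, if the initial matrix underestimates the Hessian by a large factor $\kappa$. Suppose that the objective is uniformly convex with a Hessian that is Lipschitz at the minimizer, that the Broyden parameters lie in $[0,1-\delta]$, that the unit step is tried first, and that the initial matrix is bounded above relative to the Hessian. For fixed memory and regularity constants, there are $O(n\ln\ln\kappa)$ uphill steps, and the relative error in the objective after $k$ steps is at most $(O(n\ln\ln\kappa)/k)^k$. For large $\kappa$, the order $n\ln\ln\kappa$ is attained in both bounds by the BFGS-type member, for every $t<1$ and every positive memory. The dependence on $\kappa$ disappears if $t=1$, if the search is monotone, or if the Broyden parameter stays away from zero.

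**Keywords** Non-quasi-Newton method; Broyden class; non-monotone line search; uphill step; superlinear convergence; worst-case complexity

## 1 Introduction

We study the minimization of a smooth convex function $f:R^n\to R$ by the iteration
$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=-H_kg_k,\qquad H_k=B_k^{-1},\qquad g_k=\nabla f(x_k).$$
Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Yuan [1] in 1991 and Yuan and Byrd [2] in 1995 used function values to relax the secant equation. Chen and Jiao [3,4] then studied the family
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{Q_k(t)}{(y_k^Ts_k)^2}y_ky_k^T+\varphi_kV_kV_k^T,\tag{1}$$
where $t\in[0,1]$ and
$$Q_k(t)=t\,y_k^Ts_k+2(1-t)(f_{k+1}-f_k-g_k^Ts_k),\qquad V_k=(s_k^TB_ks_k)^{1/2}\Big(\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}\Big).$$
The choice $t=1$ gives the Broyden class, and $t=1$, $\varphi_k=0$ gives BFGS.

Non-monotone line searches were introduced by Grippo, Lampariello and Lucidi [5] in 1986. Toint [6] measured progress by the decrease accumulated since a reference iteration. Han and Liu [7] analysed non-monotone BFGS, and Xu [8] the Broyden class. In 2010, Liu [9] combined (1) with a search of accumulated type and studied its asymptotic convergence.

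These works do not say how much use the method makes of its freedom to go uphill. Call step $k$ *uphill* if $f_{k+1}>f_k$. How many uphill steps can occur, and how long can they delay superlinear convergence?

The closest quantitative results concern monotone BFGS. Rodomanov [10], Jin, Jiang and Mokhtari [11], and Jin and Mokhtari [12] gave global non-asymptotic rates. In [11,12] the rate has the form $(K'/k)^k$, and the number of iterations at which the unit step may fail is also bounded. Both bounds contain the Byrd–Nocedal function [13]
$$\psi(B)=\operatorname{tr}B-n-\ln\det B$$
of the initial matrix, measured relative to the Hessian. If $B_0$ underestimates the Hessian by a factor $\kappa$, this term can be of order $n\ln\kappa$.

We consider the following method.

**Algorithm 1**

Step 1. Choose $x_0$, a symmetric positive definite $B_0$, $t\in[0,1]$, $\delta\in(0,1)$, $\varepsilon_1\in(0,\frac12)$, $\varepsilon_2\in[\varepsilon_1,1)$ and an integer $M_0\ge0$. Set $k=0$.

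Step 2. Stop if $g_k=0$. Let $l(k)$ be the largest index maximizing $f_j$ over $\max\{0,k-M_0\}\le j\le k$.

Step 3. Call a stepsize $\lambda_k>0$ acceptable if
$$f_{k+1}\le f_i+\varepsilon_1\sum_{j=i}^kg_j^Ts_j\quad\text{for } i=k\text{ or for } i=l(k),\tag{2}$$
$$g_{k+1}^Td_k\ge\varepsilon_2\,g_k^Td_k.\tag{3}$$
Take $\lambda_k=1$ if it is acceptable, and any acceptable stepsize otherwise.

Step 4. Update $B_k$ by (1) with some $\varphi_k\in[0,1-\delta]$. Increase $k$ by one and go to Step 2.

This is the search of [9] with the ordinary curvature condition (exponent $p=0$ there). The test printed in [9] takes the minimum of two ratios, which forces descent. We accept a step when either ratio is large enough, as in [6]. The case $M_0=0$ is the Wolfe search.

Under Assumptions 1 and 2 below, and with $B_0$ bounded above relative to the Hessian, we bound the number of uphill steps and the constant $K'$ by $O(n\ln\ln\kappa)$ (Theorem 3.2). This order is sharp when $\varphi_k\equiv0$, $t<1$ and $M_0\ge1$ (Theorem 4.1). For every other constant choice of the parameters, the bound is $O(n)$. Thus unboundedly many uphill steps come from an interaction between the modified secant equation and the non-monotone search.

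Our constants depend on $M_0$ and on the regularity of $f$. Unlike those of [11,12], they are not made explicit. We count iterations, not trial points. The upper bounds adapt the trace and determinant method of [13,14,15], applying $\psi$ to shifted matrices and examining consecutive steps together.

## 2 Assumptions and preliminary lemmas

Let $G(x)$ be the Hessian of $f\in C^2$, let $x^*$ be a minimizer, and put $G^*=G(x^*)$ and $\|z\|_*^2=z^TG^*z$.

**Assumption 1.** $G^*$ is positive definite, and $mG^*\preceq G(x)\preceq MG^*$ for all $x$, with $m>0$.

**Assumption 2.** $|z^T(G(x)-G^*)z|\le L\|x-x^*\|_*\|z\|_*^2$ for all $x$ and $z$.

Define
$$K=n+\operatorname{tr}\big((G^*)^{-1}B_0\big),\qquad \kappa=\lambda_{\max}(H_0G^*).$$
The letters $c$ and $C$ denote positive constants depending only on $m,M,\varepsilon_1,\varepsilon_2,\delta,M_0$ and an upper bound for $L^2(f_0-f(x^*))$. In particular, they do not depend on $n$, $B_0$ or the condition number of $G^*$.

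Both assumptions are in force in Sections 2 and 3. The algorithm is affine invariant, so we take $x^*=0$, $f(x^*)=0$ and $G^*=I$. Then $f(x)$, $\|x\|^2$ and $\|\nabla f(x)\|^2$ are comparable. We write the proofs for an infinite run. They apply to a finite run if its last two iterations are counted as irregular in Section 3.

Put $F_k=f_{l(k)}$. By (2), $f_{k+1}<F_k$. Hence $F_k$ is nonincreasing, and there are never $M_0+1$ consecutive uphill steps. Moreover,
$$r_k:=L\max\{\|x_k\|,\|x_{k+1}\|\}\le C\sqrt{F_k/f_0}\le C.\tag{4}$$

We often omit the index $k$ and write $+$ for $k+1$. Set
$$e=\frac{s}{\|s\|},\quad \hat y=\frac{y}{e^Ty},\quad \eta=\|\hat y-e\|,\quad \gamma=\frac{Q(t)}{\|s\|^2},\quad a=g^THg,\quad p=\frac{\|g\|^2}{a},\quad q=e^TBe=\frac a{\|d\|^2}.$$
Then $q\le p=\|Be\|^2/q$ and $\hat y-e\perp e$. The number $\gamma$ is a weighted average of $e^TGe$ along the step. Therefore
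$$m\le\gamma\le M,\qquad |\gamma-1|\le r,\qquad \eta\le r/m.$$
In this notation (1) reads
$$B_+=S+\varphi VV^T+\gamma\hat y\hat y^T,\qquad S=B-Bee^TB/q,\qquad V=\sqrt q\,(\hat y-Be/q),$$
where $S\succeq0$, $Se=0$ and $V^Te=0$. In particular, $B_+$ is positive definite.

Let $b_i$ be the eigenvalues of $B$, with orthonormal eigenvectors $v_i$. Let $\pi$ be the probability measure with mass $b_i(v_i^Te)^2/q$ at $b_i$. Then $\int b\,d\pi=p$ and $\int b^{-1}d\pi=1/q$. For $\tau\ge0$ define
$$D(\tau)=(1-\varphi)\int\frac{d\pi}{b+\tau}+\varphi\,\hat y^T(B+\tau I)^{-1}\hat y.$$
This function decreases in $\tau$. The Cauchy–Schwarz and Jensen inequalities give
$$\hat y^T(B+\tau I)^{-1}\hat y\ge\frac1{q+\tau},\qquad D(\tau)\ge\frac1{p+\tau}.\tag{5}$$

**Lemma 2.1.** For every $\tau\ge0$,
$$\operatorname{tr}B_+\le\operatorname{tr}B-(1-\varphi)p-\varphi q+1+Cr(1+\sqrt{pq}),\tag{6}$$
$$\frac{\det(B_++\tau I)}{\det(B+\tau I)}\ge\frac{\gamma+\tau}{1+\eta^2}D(\tau).\tag{7}$$

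**Proof.** We have $\operatorname{tr}B_+=\operatorname{tr}B-p+\varphi\|V\|^2+\gamma(1+\eta^2)$ and $\|V\|\le\sqrt{p-q}+\eta\sqrt q$. This gives (6).

Both sides of (7) are affine in $\varphi$, so it suffices to treat $\varphi=0$ and $\varphi=1$. By continuity we may take $\tau>0$.

For $\varphi=0$, the rank-one determinant formula gives
$$\det(S+\tau I)=\det(B+\tau I)\int\frac{\tau\,d\pi}{b+\tau}.$$
Since $Se=0$ and $\hat y^Te=1$, adding $\gamma\hat y\hat y^T$ multiplies this determinant by at least $1+\gamma/\tau$.

For $\varphi=1$, the quadratic forms $B_+$ and $B$ agree on $\hat y^\perp$. The restriction of $B+\tau I$ to this hyperplane has determinant
$$\det(B+\tau I)\,\frac{\hat y^T(B+\tau I)^{-1}\hat y}{1+\eta^2}.$$
The remaining Schur complement of $B_++\tau I$ is at least $\gamma+\tau$, because $B_+\succeq\gamma\hat y\hat y^T$. ∎

Eigenvalues far below $\tau$ hardly affect the shifted determinant. The next lemma shows that a step along their eigenvectors is detected at the following iteration.

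**Lemma 2.2.** For $\tau>0$, let $\Pi$ be the spectral projector of $B$ for the eigenvalues at most $\tau$. Put
$$\alpha=\|\Pi e\|^2,\qquad \mu=\pi((0,\tau]),\qquad \beta=\hat y^T\Pi e-\mu.$$
Then
$$\beta\ge\alpha-\eta\sqrt{\alpha(1-\alpha)}-\mu,\qquad \mu\le\tau\alpha/q,\qquad \mu\le C\tau D(\tau).\tag{8}$$
If $\beta>0$, then
$$\frac{\min\{a_+,\,g^TH_+g\}}{a}\ge\frac{\beta^2}{\mu+\varphi\beta^2}\ge\frac{c\beta^2}{\tau D(\tau)}.\tag{9}$$

**Proof.** The component of $\Pi e$ orthogonal to $e$ has norm $\sqrt{\alpha(1-\alpha)}$, which gives the first inequality in (8). The other two follow from the definitions and $1-\varphi\ge\delta$.

Let $w=\Pi e-(\hat y^T\Pi e)e$, so that $y^Tw=0$. Since $g=-\|d\|Be$,
$$g_+^Tw=g^Tw=\|d\|q\beta,\qquad w^TB_+w=(\Pi e)^TS\,\Pi e+\varphi q\beta^2\le q(\mu+\varphi\beta^2).$$
Apply $z^TH_+z\ge(z^Tw)^2/(w^TB_+w)$ to $z=g_+$ and $z=g$ to obtain the first inequality in (9). The second follows from (8) and
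$$\beta^2\le\|\Pi\hat y\|^2\le2\tau\,\hat y^T(B+\tau I)^{-1}\hat y.\qquad∎$$

**Lemma 2.3.** Fix $\chi\in(0,1]$. If $N$ of the indices $j<k$ satisfy $q_j\ge\chi p_j$, then $F_k\le C\exp(-cN)f_0$. Here the constants may also depend on $\chi$.

**Proof.** Put $\Delta_i=-g_i^Ts_i>0$ and $T_j=\sum_{i\ge j}\Delta_i$. Start at any index larger than $j$ and follow the reference indices in (2) backwards until an index at most $j$ is reached. That index is at least $j-M_0$. Adding the inequalities (2) along this chain gives $\varepsilon_1T_j\le F_j$.

Let $q_j\ge\chi p_j$. By (3), $M\|s_j\|^2\ge(1-\varepsilon_2)\Delta_j$. Also $\Delta_j^2\ge\chi\|g_j\|^2\|s_j\|^2$. Hence $\Delta_j\ge cf_j$. Convexity gives $\Delta_i\ge f_i-f_{i+1}$ for every $i$, so with $c\le1$,
$$T_{l(j)}-T_{j+1}\ge F_j-f_j+cf_j\ge cF_j\ge c\varepsilon_1T_{j+1}.$$
Select at least $N/(M_0+1)$ such indices, spaced at least $M_0+1$ apart. The intervals $[l(j),j]$ are disjoint, and $T$ decreases by the factor $1+c\varepsilon_1$ across each one. For the last selected $j$ we have $cF_k\le T_{l(j)}$. Since $T_0\le f_0/\varepsilon_1$, the claim follows. ∎

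**Lemma 2.4.** For all $k$, $\ \operatorname{tr}B_k+\sum_{j<k}p_j\le C(\operatorname{tr}B_0+k)$.

**Proof.** By (6),
$$\operatorname{tr}B_{j+1}\le\operatorname{tr}B_j-\big(\delta-Cr_j\sqrt{q_j/p_j}\big)p_j+C.$$
Call $j$ exceptional if the bracket is less than $\delta/2$. By (4), such an index has $q_j\ge cp_j$ and $F_j\ge cf_0$. By Lemma 2.3 there are at most $C$ of them.

Let $Z_k=\operatorname{tr}B_k+\frac\delta2\sum_{j<k}p_j$. At an exceptional index, $Z_{j+1}\le C(Z_j+1)$, since $p_j\le\operatorname{tr}B_j$. At every other index, $Z_{j+1}\le Z_j+C$. ∎

## 3 Global and superlinear convergence

We first show that the linear phase does not depend on $\kappa$ for any of the parameter choices.

**Theorem 3.1.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$F_k\le\exp(CK-ck)f_0,\qquad \sum_kr_k(1+p_k)\le CK.\tag{10}$$

**Proof.** Let $0<\tau\le1$ and put $\Gamma_j=p_j+\ln\big((1+p_j)D_j(\tau)\big)$. By (5), $\Gamma_j\ge p_j>0$. Multiply the inequalities (7), and use $\ln\det(B_k+\tau I)\le\operatorname{tr}B_k$ and $\det(B_0+\tau I)\ge\tau^n$. With Lemma 2.4 this gives
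$$\sum_{j<k}\Gamma_j\le C_1(\operatorname{tr}B_0+k)+n\ln(1/\tau),$$
where $C_1$ does not depend on $\tau$.

Let $\Lambda=2C_1(M_0+2)$, and call $j$ moderate if $\Gamma_j\le\Lambda$. If $\tau\le\frac12\exp(-\Lambda)$, a moderate index satisfies
$$\tfrac12\exp(-\Lambda)\le p_j\le\Lambda,\qquad D_j(\tau)\le\exp\Lambda.$$

Suppose that $j$ and $j+1$ are moderate and step $j$ is not uphill. Then $a_{j+1}\le Ca_j$, with $C$ independent of $\tau$. If $q_j\le\tau^2$, then $1-\alpha\le q_j/\tau\le\tau$ in Lemma 2.2. For small $\tau$, (8) gives $\beta\ge\frac12$, and (9) gives $a_{j+1}\ge ca_j/\tau$. Fix $\tau$ so small that the two bounds on $a_{j+1}$ are incompatible. Every such $j$ then has $q_j/p_j\ge\tau^2/\Lambda$.

Divide the first $k$ indices into blocks of length $M_0+2$. At least $k/(2M_0+4)-CK$ blocks consist of moderate indices. Each of these contains a pair $j,j+1$ as above, because $M_0+1$ consecutive steps cannot all be uphill. Lemma 2.3 now gives the first bound in (10).

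By (4), $r_{k_0+i}\le C\exp(-ci)$ for some $k_0\le CK$. By Lemma 2.4, the terms with $k<k_0$ contribute at most $CK$ to the sum in (10), and $p_{k_0+i}\le C(K+i)$. The second bound follows. ∎

Let $\underline\varphi=\inf_k\varphi_k$. With $1/0=\infty$, put
$$\bar\kappa=\max\big\{16,\ \min\{\kappa,1/\underline\varphi\}\big\},\qquad K_1=\begin{cases}K,& t=1\text{ or }M_0=0,\\ K+n\ln\ln\bar\kappa,&\text{otherwise.}\end{cases}$$

**Theorem 3.2.** Under Assumptions 1 and 2, all but at most $CK_1$ iterations of Algorithm 1 take the unit step and decrease $f$. In particular, there are at most $CK_1$ uphill steps. Moreover,
$$f_k-f(x^*)\le\Big(\frac{CK_1}{k}\Big)^k\big(f_0-f(x^*)\big),\qquad k\ge1.\tag{11}$$

The proof uses four lemmas. Let $\omega(z)=z-1-\ln z$ and
$$W_k(\tau)=\frac{(1-\varphi_k)p_k+\varphi_kq_k-1}{1+\tau}+\ln\big((1+\tau)D_k(\tau)\big).$$

**Lemma 3.3.** For $0\le\tau\le1$, we have $W(\tau)\ge\ln D(\tau)-1$ and
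$$W(\tau)\ge(1-\varphi)\int\omega\Big(\frac{b+\tau}{1+\tau}\Big)d\pi+\varphi\,\omega\Big(\frac{q+\tau}{1+\tau}\Big)\ge0,\tag{12}$$
$$\sum_kW_k(\tau)\le CK+n\ln\min\{1/\tau,\kappa\}.\tag{13}$$

**Proof.** The first bound is immediate, and (12) follows from (5) and the concavity of the logarithm.

Put $\Psi_k=\psi\big((B_k+\tau I)/(1+\tau)\big)\ge0$. Lemma 2.1 gives
$$\Psi_k-\Psi_{k+1}\ge W_k(\tau)-Cr_k(1+p_k),$$
uniformly in $\tau$. Also $\Psi_0\le K+n\ln\min\{1/\tau,\kappa\}$. Sum over $k$ and use (10). ∎

Put $w_k=W_k(1)+r_k$, so that $\sum_k w_k\le CK$. For a small $\theta>0$, call $k$ *regular* if $w_k\le\theta$ and $w_{k+1}\le\theta$, and *irregular* otherwise. The constants in Lemmas 3.4–3.6 do not depend on $\theta$.

Since $\omega(\frac{1+b}2)\ge(b-1)^2/(8\max\{1,b\})$, inequality (12) gives
$$\int\frac{(b-1)^2}{\max\{1,b\}}d\pi+\varphi\frac{(q-1)^2}{\max\{1,q\}}\le Cw.\tag{14}$$
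By Jensen's inequality it also gives $\omega(\frac{1+p}{2})\le w/\delta$. Thus $|p-1|\le C\sqrt\theta$ when $w\le\theta$. We take $\theta$ small enough that $p_k,p_{k+1}\in[\frac12,2]$ for regular $k$.

The quality of the unit step is measured by
$$X=\frac{\|g+d\|^2}{a}=p-2+\frac1q=\int\frac{(b-1)^2}{b}\,d\pi.$$
If $X$ is small, then $p,q=1+O(\sqrt X)$, because $q\le p$. In that case $\|d\|\le C\|x\|$, and Taylor's formula gives
$$f(x+d)-f(x)=-a+(1+O(r))\frac a{2q},\qquad \nabla f(x+d)=g+d+O(r\|d\|).$$
Since $\varepsilon_1<\frac12$, there is a constant $\chi_0>0$ such that
$$X+r\le\chi_0\quad\Longrightarrow\quad\lambda=1,\quad f_+<f,\quad\|g_+\|^2\le C(X+r^2)\|g\|^2.\tag{15}$$

**Lemma 3.4.** There is a constant $C_2$ with the following property for all sufficiently small $\theta$. Every regular index either is *tame*, meaning $X\le C_2w$, or satisfies
$$q<1,\qquad\min\{a_+,\,g^TH_+g\}\ge ca/\theta.\tag{16}$$

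We call a regular index that is not tame a *jump*. For small $\theta$, (16) shows that every jump is uphill, and (15) applies to every tame index.

**Proof.** Apply Lemma 2.2 with some $\tau\le\frac12$, and let $\theta\le\tau$. Until $\tau$ is fixed, the constants do not depend on it. Put $Y=\alpha/q=\int_{b\le\tau}b^{-1}d\pi$. By (14),
$$Y/4\le X\le Y+Cw/\tau,\qquad\mu\le Cw.$$
If $Y\le w/\tau$, the index is tame with $C_2=C/\tau$.

Suppose that $Y>w/\tau$, and put $Z=\min\{Y,1\}$. Then $X\le CY$ and $w\le\tau Z$. From $1/q=X+2-p\le2+CY$ we get $\alpha\ge cZ$. Both $\eta$ and $\mu$ are at most $C\tau Z$. For small $\tau$, (8) therefore gives $\beta\ge cZ$.

If $Y\le\tau$ and $\tau$ is small, (15) gives $a_+\le CYa$. On the other hand, (9) gives
$$a/a_+\le\mu/\beta^2+1\le C\tau/Y.$$
Together these imply $1\le C\tau$. Fix $\tau$ so small that this is false.

We are left with $Y>\tau$, so that $\beta\ge c$. For small $\theta$,
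$$1/q=X+2-p\ge1+\tau/4-C\sqrt\theta\ge1+\tau/8.$$
Thus $q<1$, and (14) gives $\varphi\le C\theta$. Since also $\mu\le C\theta$, (9) yields (16). ∎

**Lemma 3.5.** For sufficiently small $\theta$, there are at most $C(K+n\ln\ln\bar\kappa)$ jumps.

**Proof.** A jump has $\lambda\le1$. Indeed, suppose that $\lambda>1$. Condition (2) bounds the convex function $z\mapsto f(x+zd)-\varepsilon_1zg^Td$ by a number that is at least $f(x)$. Hence it also holds for the unit step. So does (3), because
$$\nabla f(x+d)^Td\ge-a+(1-r)a/q\ge-\theta a.$$
The unit step would therefore have been taken.

It follows that $\|g_+\|\le\|g\|+M\|d\|$, and so $a_+\le Ca/q$. Comparison with (16) gives $q\le C\theta$.

Now apply Lemma 2.2 with $\tau=q^2$. If $\alpha\le\frac12$, then
$$D(\tau)\ge\frac\delta2\int_{b>\tau}\frac{d\pi}b=\frac{\delta(1-\alpha)}{2q}\ge\frac cq.$$
If $\alpha>\frac12$, then $\mu\le q$ and $\beta\ge\frac14$ by (8). In this case (9) gives $C/q\ge c/(q^2D(\tau))$, and again $D(\tau)\ge c/q$. Since $D$ is decreasing and $q$ is small, every jump satisfies
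$$W(\tau)\ge\tfrac12\ln(1/q)\qquad\text{for all }0\le\tau\le q^2.\tag{17}$$

For $\ell=1,2,4,\dots$, consider the jumps with $\ell\le\ln(1/q)<2\ell$. By (17) and (13) with $\tau=\exp(-4\ell)$, there are at most $8n+CK/\ell$ of them. Summing over $\ell\le2\ln\bar\kappa$ bounds the number of jumps with $q\ge\bar\kappa^{-2}$.

It remains to count those with $q<\bar\kappa^{-2}$. If $\kappa\le\bar\kappa$, then (17) and (13) with $\tau=0$ show that there are at most $CK$. Otherwise $\underline\varphi\ge1/\bar\kappa$. With $\tau=\bar\kappa^{-2}$, (5) then gives $D(\tau)\ge\bar\kappa/2$, so $W(\tau)\ge\frac13\ln\bar\kappa$. Again (13) gives the bound $CK$. ∎

The next lemma is the only place where the secant equation is used.

**Lemma 3.6.** Let $t=1$ and let $\theta$ be sufficiently small. Then a jump is never followed by a tame index.

**Proof.** Suppose that $k$ is a jump and $k+1$ is tame. Then $\lambda_{k+1}=1$ and $H_{k+1}y_k=s_k$. Hence
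$$x_{k+2}=x_k+v,\qquad v=-H_{k+1}g_k.\tag{18}$$
By (16), $\|g_k\|\le C\theta\|v\|$. Assumption 1 then gives
$$g_{k+2}^Tv\ge\tfrac m2\|v\|^2,\qquad\|g_{k+2}\|\le2M\|v\|.$$

In the rest of the proof, unindexed quantities belong to iteration $k+1$. We have
$$\|Bv\|=\|g_k\|\le C\theta\|v\|,\qquad\|Be-e\|^2=qX\le C\theta,\qquad\eta\le C\theta,$$
and $q$ is close to one. Therefore $|\hat y^Tv|$ and $|V^Tv|$ are at most $C\sqrt\theta\|v\|$, and
$$v^TB_{k+2}v\le v^TBv+(V^Tv)^2+M(\hat y^Tv)^2\le C\theta\|v\|^2.$$
Consequently
$$a_{k+2}\ge\frac{(g_{k+2}^Tv)^2}{v^TB_{k+2}v}\ge\frac c\theta\|g_{k+2}\|^2.$$
This contradicts $p_{k+2}\ge\frac12$. ∎

**Proof of Theorem 3.2.** Fix $\theta$ small enough for the preceding lemmas. There are at most $CK$ irregular indices, since $\sum_k w_k\le CK$. Lemma 3.5 bounds the number of jumps in general. If $M_0=0$, there are no jumps. If $t=1$, each maximal run of jumps has length at most $M_0$ and is followed by an irregular index, by Lemma 3.6.

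In all cases the number $N$ of indices that are not tame is at most $CK_1$. By (15), a tame index $j$ has $\lambda_j=1$, $f_{j+1}<f_j$ and $f_{j+1}\le C_3w_jf_j$ for a constant $C_3$. This proves the first assertion.

Call $j$ clean if $j,\dots,j+M_0$ are all tame. For a clean index,
$$F_{j+M_0+1}=f_{j+1}\le C_3w_jf_j=C_3w_jF_{j+M_0}.$$
Choose $K'\le CK_1$ larger than both $M_0+(M_0+1)N$ and $C_3\sum_j w_j$. Let $k\ge2K'$. The number $N'$ of clean indices with $j+M_0<k$ is at least $k-K'\ge k/2$. Since $F$ is nonincreasing, the inequality of arithmetic and geometric means gives
$$\frac{f_k}{f_0}\le\Big(\frac{K'}{N'}\Big)^{N'}\le\Big(\frac{2K'}k\Big)^{k-K'}\le\Big(\frac{6K'}k\Big)^k.$$
For $k<2K'$, the same bound follows from $f_k\le f_0$. ∎

## 4 Sharpness

When $t<1$, the return step (18) can miss its target by an amount that is controlled by one function value. We use this freedom to produce a jump at every second iteration. Two-variable recurrences for unit-step methods on quadratics go back to Powell [16]. In our example, the function values steer such a recurrence.

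**Theorem 4.1.** Let $n\ge2$, $\varphi_k\equiv0$, $t\in[0,1)$ and $M_0\ge1$. Fix $\rho\in(0,\frac16]$ with $2\rho^2<\frac12-\varepsilon_1$. Let $\kappa$ be sufficiently large, depending on $n,t,\rho,\varepsilon_1,\varepsilon_2$, and put $J=\lfloor\frac14\ln\ln\kappa\rfloor$.

There are a function $f\in C^\infty(R^n)$ and initial data with
$$G^*=I,\quad m=\tfrac12,\quad M=2,\quad L=1,\quad f(x^*)=0,\quad f_0=\tfrac12,\quad\operatorname{tr}B_0\le2,\quad\lambda_{\max}(H_0)=\kappa,$$
for which the first $2(n-1)J$ steps of Algorithm 1 are unit steps and every second one is uphill. Moreover,
$$f_k\ge(\rho/6)^kf_0\qquad\text{for all even }k\le2(n-1)J.$$

**Proof.** We prescribe points, gradients and function values, and then interpolate them. Even iterates are called peaks, and odd iterates valleys. At a peak $P$ we prescribe
$$g=P,\qquad f=\tfrac12\|P\|^2+E.$$
At a valley $x$ we prescribe
$$g=x+\xi,\qquad f=\tfrac12\|x\|^2,$$
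where $\xi=0$ unless stated otherwise. Then
$$Q=\begin{cases}\|s\|^2+2(1-t)E-(2-t)\xi^Ts&\text{for a step into a peak},\\ \|s\|^2-2(1-t)E+t\,\xi^Ts&\text{for a step out of a peak}.\end{cases}\tag{19}$$
Because $t<1$, the choice of $E$ lets us prescribe $Q$ on entering a peak.

The inverse form of the update is
$$H_+=\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}Q.$$
Suppose that, in an orthonormal basis of an invariant plane of $H$, we have $g=x=(\sigma,u)$ and $H=\operatorname{diag}(z,h)$. Suppose also that $g_+=x_+$. The unit step has length $\ell=(z^2\sigma^2+h^2u^2)^{1/2}$. In the basis formed by $-s/\ell$ and its normal, the new data have the same form, with
$$\sigma_+=\frac{z(1-z)\sigma^2+h(1-h)u^2}{\ell},\quad u_+=\frac{(z-h)\sigma u}\ell,\quad z_+=\frac{\ell^2}Q,\quad h_+=z+\frac{(h-z)z^2\sigma^2}{\ell^2}.\tag{20}$$
The matrix is unchanged on the orthogonal complement of the plane.

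Put $\zeta_0=\rho^{6/5}\kappa^{-2/5}$. Start at the first coordinate vector, with $E=0$ and
$$H_0=\operatorname{diag}(1-\zeta_0,\kappa,\dots,\kappa).$$
The construction has $n-1$ stages. Each stage takes place in a plane and consists of $J\ge3$ cycles, where a cycle leads from one peak to the next. By homogeneity, we rescale at the start of each cycle so that the peak has first coordinate $1$. The symbols $o(1)$ and $\sim$ refer to $\kappa\to\infty$ and are uniform over the cycles.

*(1) The opening cycle.* A stage starts with $P=(1,0)$, $H=\operatorname{diag}(1-\zeta_0,\kappa)$ and $E=O(\zeta_0)$. The unit step leads to the valley $x=(\zeta_0,0)$. There we prescribe
$$g=\big(\sigma,(1-\sigma)\rho/\kappa\big),\qquad\zeta_0\le\sigma\le\zeta_0+1/\kappa.$$
With $v=(\rho/\kappa,1)$, the updated matrix is $\operatorname{diag}(z',0)+\kappa vv^T$. By (19), $z'=1+O(\zeta_0)$, and $z'$ depends continuously on $\sigma$. Since $v^Tg=\rho/\kappa$, the next step is
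$$s=-(z'\sigma+\rho^2/\kappa,\ \rho).$$

The vector $\xi=g-x$ is parallel to $s$ exactly when
$$\kappa(\sigma-\zeta_0)=(1-\sigma)(z'\sigma+\rho^2/\kappa).$$
The left side runs from $0$ to $1$, while the right side stays in $(0,1)$. Choose a solution $\sigma$. Then $\|\xi\|\le2/\kappa$, and $y=s-\xi$ is parallel to $s$.

In the basis formed by $-s/\|s\|$ and its normal, the new matrix is therefore diagonal. Denote the new peak by $(\sigma'',u'')$ and the second diagonal entry by $h''$. Taking components along the two basis vectors gives
$$|\sigma''|\sim\|s\|\sim\rho,\qquad|u''|\sim\zeta_0,\qquad h''\sim\kappa\zeta_0^2/\rho^2=\rho^{2/5}\kappa^{1/5}.$$
In particular, $h''^2|u''|/|\sigma''|\sim\rho$.

*(2) The middle cycles.* Each later cycle of the stage starts with $P=(1,u)$, $H=\operatorname{diag}(1-\zeta,h)$, an incoming step of length $1+o(1)$, and
$$\nu:=h^2|u|\in[\rho/2,2\rho],\qquad\exp\sqrt{\ln\kappa}\le h\le\kappa^{1/5}.\tag{21}$$
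By (19), we may choose any $\zeta$ with $|\zeta|\le h^{-2/5}$, at the cost $E=O(|\zeta|+1/\kappa)$. Formulas (19) and (20) give, at the valley,
$$\sigma'=(1+o(1))\zeta+O(h^{-2}),\qquad|u'|\sim\nu/h,\qquad h'\sim h,\qquad z'=1+(1+o(1))\zeta+O(1/\kappa).$$
The term $O(1/\kappa)$ is absent unless the preceding cycle was the opening one. A second use of (20) gives, at the next peak,
$$|\sigma''|\sim\|s\|\sim\nu,\qquad|u''|=(1+o(1))|\sigma'|,\qquad h''=z'+(1+o(1))h\sigma'^2/\nu^2.\tag{22}$$

In each of the $J-2$ middle cycles, take $\zeta=\nu\rho^{1/5}h^{-2/5}$. Then
$$h''\sim\rho^{2/5}h^{1/5},\qquad h''^2|u''|/|\sigma''|\sim\rho.$$
This restores the first condition in (21), so the errors do not accumulate. The second condition also persists, because $h^{1/6}\le h''\le h$ and $6^{-J}\ln\kappa\ge\sqrt{\ln\kappa}$.

*(3) The closing cycle.* In the last cycle of the stage, let $\zeta$ vary in $[-h^{-3/2},0]$. At $\zeta=0$, (22) gives $h''\ge1$. At $\zeta=-h^{-3/2}$, it gives
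$$h''=1-(1+o(1))h^{-3/2}<1-\zeta_0,$$
since $h\le\kappa^{1/5}$. By continuity, we can choose $\zeta$ so that $h''=1-\zeta_0$.

At the new peak, choose $E$ so that the first diagonal entry also equals $1-\zeta_0$. Then $H=(1-\zeta_0)I$ on the whole plane. The new peak and the next unused coordinate vector span an invariant plane on which $H=\operatorname{diag}(1-\zeta_0,\kappa)$. The next stage starts in that plane.

*(4) Acceptance of the steps.* In the scale of a cycle, $f=\frac12+o(1)$ at the first peak and $f=o(1)$ at the valley. At the second peak, $f$ lies between $\rho^2/8-o(1)$ and $2\rho^2+o(1)$. The second step is thus uphill.

For the first step, $-g^Ts=1+o(1)$ and $g_+^Ts=o(1)$. It satisfies (3), and (2) with $i=k$.

For the second step, $-g^Ts=o(1)$ and $g_+^Ts>0$, so (3) holds. By the choice of $\rho$, the decrease of $f$ between the two peaks exceeds $\varepsilon_1$ times the sum of $-g^Ts$ over the cycle.

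In the original scale, the ratio of consecutive peak norms lies in $[\rho/3,3\rho]$. All peak norms are therefore at least $(\ln\kappa)^{-O(n)}$, whereas all valley norms are $O(\exp(-\frac25\sqrt{\ln\kappa}))$. Since $M_0\ge1$, the reference index $l(k)$ at a valley is a peak. Adding the cycle inequalities from that peak onwards gives (2) with $i=l(k)$.

*(5) Interpolation.* The data differ from those of $\frac12\|x\|^2$ only at the peaks and at the opening valleys. The preceding bounds give $E=o(\|P\|^3)$ at every peak $P$. An opening valley $x$ that follows a peak $P$ has $\|x\|=\zeta_0\|P\|$ and $\|\xi\|\le2\|P\|/\kappa$, so $\|\xi\|=o(\|x\|^2)$.

Every other valley has norm at least $\kappa^{-1/5}(\ln\kappa)^{-O(n)}$, which is much larger than $\zeta_0$. Thus the norm of each peak or opening valley differs from the norm of every other constructed point by a factor of at least two.

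Let $\phi$ be a fixed smooth function that equals one near the origin and is supported in the ball of radius $\frac14$. Define
$$f(x)=\tfrac12\|x\|^2+\sum_v\big(E_v+\xi_v^T(x-v)\big)\,\phi\Big(\frac{x-v}{\|v\|}\Big),$$
where $v$ runs over the peaks, with $\xi_v=0$, and the opening valleys, with $E_v=0$. The supports are disjoint and contain neither the origin nor any other constructed point. So $f$ has the prescribed values and gradients.

The third derivatives of each summand are $O(|E_v|/\|v\|^3+\|\xi_v\|/\|v\|^2)=o(1)$. Its second derivatives are also $o(1)$, since $\|v\|\le1$. Hence Assumptions 1 and 2 hold with the stated constants and $x^*=0$. Finally, $\|x_{2j}\|\ge(\rho/3)^j$ gives the lower bound on $f_k$. ∎

Taking $k=2(n-1)J$ shows that any bound $f_k\le(K'/k)^kf_0$ for this run needs $K'\ge\rho(n-1)J/3$. The odd iterates of the example are very close to the minimizer. The lower bound therefore concerns the number of uphill steps and the current iterate, not the best iterate so far.

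Theorems 3.2 and 4.1 together classify the constant parameter choices.

**Corollary 4.2.** Fix $n\ge2$, the line search constants, $t\in[0,1]$, $M_0\ge0$ and $\varphi_k\equiv\varphi\in[0,1)$. Consider all runs of Algorithm 1 satisfying Assumptions 1 and 2 with
$$m=\tfrac12,\qquad M=2,\qquad L=1,\qquad f_0-f(x^*)\le\tfrac12,\qquad\operatorname{tr}((G^*)^{-1}B_0)\le2.$$
The following statements are equivalent.

1. The number of uphill steps is bounded over these runs.
2. There is one constant $K'$ such that $f_k-f(x^*)\le(K'/k)^k(f_0-f(x^*))$ for all these runs and all $k\ge1$.
3. At least one of $t=1$, $M_0=0$ and $\varphi>0$ holds.

If they fail, the worst number of uphill steps and the best constant $K'$, over the runs with a given sufficiently large $\kappa$, are both of order $n\ln\ln\kappa$.
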